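# EXACT CONDITIONS FOR SOLVING SPLIT VARIATIONAL INCLUSIONS BY DETERMINISTIC FORWARD-BACKWARD METHODS IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when the split variational inclusion problem can be solved by a deterministic method that sees the two inclusions only through their forward-backward maps, with step sizes in a prescribed set $\Gamma$. The single-valued operators range over any class of monotone $L$-Lipschitz operators on separable Hilbert spaces that contains zero and is stable under similarities and direct sums. Two numbers $\rho\le\delta$ attached to the class decide the question. If $\Gamma$ is one point, a method converging on all consistent problems exists exactly when $\delta=0$. If $\Gamma$ has at least two points and $\inf\Gamma>0$, it exists exactly when $\rho=0$. If $\inf\Gamma=0$, it always exists. In the positive cases we construct a strongly convergent algorithm. In the other cases even weak convergence cannot be guaranteed in $\ell^2$. For a single step size we also find the exact limit of the accuracy that finitely many evaluations can guarantee.

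**Key Words and Phrases:** Split variational inclusion, forward-backward map, inverse strong monotonicity, resisting oracle, strong convergence.

**2020 Mathematics Subject Classification:** 47J25, 47H05, 65K15, 68Q17.

## 1. Introduction

Let $H_1$ and $H_2$ be real Hilbert spaces, linked by a nonzero bounded linear operator $\Psi:H_1\to H_2$. Let $\Phi$ and $\varphi$ be maximal monotone operators on $H_1$ and $H_2$, and let $\psi:H_1\to H_1$ and $\phi:H_2\to H_2$ be monotone and Lipschitz. The split variational inclusion problem asks for $x\in H_1$ with

$$0\in(\Phi+\psi)(x)\quad\text{and}\quad 0\in(\varphi+\phi)(\Psi x).\tag{1.1}$$

We write $\Omega$ for its solution set and call the problem consistent if $\Omega\ne\emptyset$.

The classical methods for (1.1) are assembled from the forward-backward maps

$$T_\gamma=(I+\gamma\Phi)^{-1}(I-\gamma\psi),\qquad B_\gamma=(I+\gamma\varphi)^{-1}(I-\gamma\phi).\tag{1.2}$$

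Following the work of Censor, Gibali and Reich [7] on split variational inequalities, Moudafi [14] studied

$$x_{k+1}=T_\gamma\big(x_k-\sigma\Psi^*(I-B_\gamma)\Psi x_k\big).\tag{1.3}$$

Yao, Shehu, Li and Dong [21] added inertia and an adaptive coefficient:

$$y_k=x_k+\tau_k(x_k-x_{k-1}),\qquad x_{k+1}=T_\gamma\big(y_k-\sigma_k\Psi^*(I-B_\gamma)\Psi y_k\big).\tag{1.4}$$

A relaxed Mann-type variant is due to Abuchu, Ugwunnadi and Narain [1].

These results assume that $\psi$ and $\phi$ are inverse strongly monotone. Zhu and Yao [22] raised the problem of relaxing that assumption. They obtained weak convergence for all monotone Lipschitz operators by replacing (1.2) with the corrected step of Tseng [19],

$$x\mapsto T_\gamma x-\gamma\big(\psi(T_\gamma x)-\psi(x)\big).\tag{1.5}$$

Their line search keeps the step sizes bounded away from zero. For split variational inequalities without inverse strong monotonicity, see also [11].

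The step (1.5), like the reflected step of Malitsky and Tam [13], uses the values of $\psi$ separately. It therefore leaves open the question that (1.3) and (1.4) pose: *for which operators can* (1.1) *be solved from the maps* (1.2) *alone?*

We answer this for all deterministic methods, with arbitrary memory and adaptivity. Let the step sizes come from a set $\Gamma$. Let $\psi$ and $\phi$ range over a class $\mathcal F$ of monotone $L$-Lipschitz operators on separable spaces that contains zero and is stable under similarities and direct sums. Section 2 defines two numbers $\rho(\mathcal F)\le\delta(\mathcal F)$. The larger measures how much $\psi$ can change along a direction in which monotonicity is almost an equality. The smaller measures how much $\psi$ can rotate a plane of such directions. Corollary 3.1 gives the following classification.

| Step sizes | A method converging on all consistent problems exists |
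|---|---|
| $\Gamma=\{\gamma\}$ | if and only if $\delta(\mathcal F)=0$ |
| at least two, with $\inf\Gamma>0$ | if and only if $\rho(\mathcal F)=0$ |
| $\inf\Gamma=0$ | always |

For the class of all monotone $L$-Lipschitz operators, and even for the paramonotone ones, $\rho=L$. Hence no deterministic scheme built on (1.2), with steps bounded away from zero, can reproduce the theorem of [22] in $\ell^2$. On the other hand, $\delta=0$ is strictly weaker than inverse strong monotonicity. For Lagrangian operators with a fixed modulus of primal strong monotonicity, one step size is insufficient, while any two suffice. Theorem 3.3 shows that, for a single step size, $\delta$ also gives the exact limit of the accuracy that can be guaranteed.

The closest impossibility and characterization theorems known to us are those of Ryu [18] and of Åkerman, Chenchene, Giselsson and Naldi [2]. They concern stationary splittings of a prescribed algebraic form for one inclusion. The lower bounds in [12, 17] allow adaptive methods, but they limit the speed on problems that are solvable. The last row of the table is to be expected, since vanishing steps are known to work for one inclusion; see [6] for a recent rate. To our knowledge the first two rows are new.

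## 2. Preliminaries

All Hilbert spaces below are real and separable. For a monotone operator $\psi$ we put

$$[x,y]=\langle\psi(x)-\psi(y),x-y\rangle\ge0.$$

The operator is *inverse strongly monotone* if $[x,y]\ge c\|\psi(x)-\psi(y)\|^2$ for some $c>0$. It is *paramonotone* if $[x,y]=0$ implies $\psi(x)=\psi(y)$.

**Definition 2.1.** Fix $L>0$. A class $\mathcal F$ of monotone $L$-Lipschitz operators, each mapping some Hilbert space into itself, is *admissible* if:

(i) it contains the zero operator of every space;

(ii) with $\psi$ it contains $x\mapsto\lambda^{-1}U^*\psi(a+\lambda Ux)+b$, for all $\lambda>0$, all vectors $a,b$ and all surjective linear isometries $U$;

(iii) it contains the direct sum of every finite or countable family of its members that vanish at the origin.

For $\eta>0$, with the suprema taken over all $\psi\in\mathcal F$, set

$$\delta_\eta=\sup\{\|\psi(x)-\psi(z)\|:\ \|x-z\|\le1,\ [x,z]\le\eta\},$$

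$$\rho_\eta=\sup\{|\langle\psi(x)-\psi(z),y-z\rangle|:\ \|x-z\|,\|y-z\|\le1,\ \ [x,y],[y,z],[x,z]\le\eta\}.$$

Define $\delta(\mathcal F)=\lim_{\eta\downarrow0}\delta_\eta$ and $\rho(\mathcal F)=\lim_{\eta\downarrow0}\rho_\eta$.

Clearly $0\le\rho\le\delta\le L$. By (ii), replacing the bounds $1$ and $\eta$ with $s$ and $\eta s^2$ changes the two suprema to $\delta_\eta s$ and $\rho_\eta s^2$.

**Example 2.1.** The following classes of monotone $L$-Lipschitz operators are admissible.

(a) The class of all of them, and the class of the paramonotone ones. Multiplication by $Le^{i\theta}$ on $\mathbf C=\mathbf R^2$, with $\theta\uparrow\pi/2$, shows that $\rho=\delta=L$ for both.

(b) The operators satisfying $c\|\psi(x)-\psi(y)\|^p\le[x,y]\,\|x-y\|^{p-2}$ for $x\ne y$, where $c>0$ and $p\ge2$ are fixed. Hölder's inequality gives (iii), and $\delta=0$. The case $p=2$ is inverse strong monotonicity. For $p>2$, take $2<s<p$ and sufficiently small numbers $\omega_n\downarrow0$. The direct sum of the multiplications by $\omega_n^s+i\omega_n$ belongs to the class and is not inverse strongly monotone.

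(c) The Lagrangian operators, which in some orthogonal decomposition have the form

$$\psi(\xi,\zeta)=(S(\xi)+E^*\zeta,\ b-E\xi).$$

Here $E$ is linear, $S$ is $\mu$-strongly monotone, $\mu\in(0,L)$ is fixed, and either factor may be trivial. If $[x,y]\le\eta$, the first components of $x$ and $y$ differ by at most $\sqrt{\eta/\mu}$. Hence $\rho_\eta\le2L\sqrt{\eta/\mu}$ and $\rho=0$. The scalar example $S=\mu$, $E=L-\mu$ gives $\delta\ge L-\mu>0$.

**Definition 2.2.** Let $\emptyset\ne\Gamma\subset(0,\infty)$. A *$\Gamma$-method* is a deterministic rule that knows $\mathcal F$, the spaces, $\Psi$ and a point $x_0\in H_1$. In round $k$ it chooses a point and a step $\gamma\in\Gamma$, receives the value of $T_\gamma$ or of $B_\gamma$ at that point, and names an approximation $x_k\in H_1$. Its choices may depend in any way on the values already received.

An algorithm that makes finitely many evaluations per iteration fits this definition by repeating its current approximation.

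We use basic facts on monotone operators from [3], together with three known results.

**Lemma 2.1.** (i) (Debrunner-Flor; [3, Section 21.2]) *A nonempty monotone subset of $H\times H$ whose first components lie in a closed convex set $M$ is contained in the graph of a maximal monotone operator with domain in $M$.*

(ii) ([8]) *Let $g_0,\dots,g_n$ be concave functions on a nonempty convex set. Either they are all positive at some point, or some convex combination of them is nonpositive on the whole set.*

(iii) ([20]) *Let $0\le a_{k+1}\le(1-t_k)a_k+t_kc_k$, where $t_k\in(0,1)$, $\sum t_k=\infty$ and $\limsup c_k\le0$. Then $a_k\to0$.*

In the next two lemmas, $\Phi$ is maximal monotone, $\psi$ is monotone and $L$-Lipschitz, $\gamma>0$ and $K\ge1+\gamma L$. Put

$$C=(\Phi+\psi)^{-1}(0),\quad F_\gamma=I-T_\gamma,\quad V_\gamma=I+\gamma\psi,\quad G=I-(I+\Phi+\psi)^{-1}.$$

The map $G$ is firmly nonexpansive, and both $G$ and $F_\gamma$ have zero set $C$. Inequality (2.1) is a two-point form of the inequality behind He's projection and contraction methods [10].

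**Lemma 2.2.** *The map $F_\gamma$ is $K$-Lipschitz, and*

$$\langle F_\gamma x-F_\gamma y,V_\gamma x-V_\gamma y\rangle\ge\|F_\gamma x-F_\gamma y\|^2+\gamma[x,y],\tag{2.1}$$

$$\|Gx\|\le(1+L+\gamma^{-1})\|F_\gamma x\|,\qquad\|F_\gamma x\|\le(K+\gamma)\|Gx\|.\tag{2.2}$$

*Proof.* We have $F_\gamma x-\gamma\psi(x)\in\gamma\Phi(x-F_\gamma x)$. Expanding the monotonicity inequality of $\Phi$ for two such pairs gives (2.1). Since $V_\gamma$ is $K$-Lipschitz, so is $F_\gamma$.

If $w\in(\Phi+\psi)(z)$, the nonexpansiveness of resolvents gives $\|Gz\|\le\|w\|$ and $\|F_\gamma z\|\le\gamma\|w\|$. Apply the first bound with $z=T_\gamma x$ and $w=\gamma^{-1}F_\gamma x+\psi(z)-\psi(x)$. Apply the second with $z=x-Gx$ and $w=Gx$. The Lipschitz bounds for $G$ and $F_\gamma$ then give (2.2). $\square$

Although $F_\gamma$ need not be monotone, its resolvents exist and can be computed. We adapt the classical continuation argument for resolvents, as in [5, Proposition 7.1].

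**Lemma 2.3.** *For every $\alpha>0$ and every $u$, the equation $F_\gamma p=\alpha(u-p)$ has a unique solution $p=Q_{\gamma,\alpha}u$. The map $Q_{\gamma,\alpha}$ is $K$-Lipschitz, fixes every $q\in C$, and satisfies*

$$\langle u-p,V_\gamma p-V_\gamma q\rangle\ge\frac\gamma\alpha[p,q]\ge0\qquad(q\in C).\tag{2.3}$$

*For each $\eta>0$, a finite sequence of linear combinations and evaluations of $T_\gamma$, depending only on $K,\alpha,\eta$, produces $\tilde p$ with $\|\tilde p-p\|\le\eta\|u-q\|$ for all $q\in C$.*

*Proof.* Let $W_\alpha=F_\gamma+\alpha I$. By (2.1), $\langle W_\alpha x-W_\alpha y,V_\gamma x-V_\gamma y\rangle\ge\alpha\|x-y\|^2$. Hence

$$\alpha\|x-y\|\le K\|W_\alpha x-W_\alpha y\|.\tag{2.4}$$

We claim that $W_\alpha$ is bijective and that some finite procedure $S_\alpha$ satisfies

$$\|S_\alpha(b,v)-W_\alpha^{-1}b\|\le\tfrac15\|v-W_\alpha^{-1}b\|\quad\text{for all }b,v.$$

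For $\alpha\ge5K$, use the contraction $S_\alpha(b,v)=(b-F_\gamma v)/\alpha$.

Suppose that the claim holds for $\alpha$, and let $(1-\frac1{4K})\alpha\le\alpha'\le\alpha$. By (2.4), the map $\Theta v=W_\alpha^{-1}(b+(\alpha-\alpha')v)$ is a $\frac14$-contraction. Its fixed point $x^*$ is the unique solution of $W_{\alpha'}x^*=b$. For $v^+=S_\alpha(b+(\alpha-\alpha')v,v)$ we get

$$\|v^+-x^*\|\le\tfrac15\|v-\Theta v\|+\|\Theta v-x^*\|\le\tfrac12\|v-x^*\|.$$

Three such updates define $S_{\alpha'}$. Every positive parameter is reached after finitely many reductions, so the claim follows.

Now $Q_{\gamma,\alpha}u=W_\alpha^{-1}(\alpha u)$ is $K$-Lipschitz by (2.4), and it fixes the points of $C$. Inequality (2.3) follows from (2.1). Starting at $u$, $m$ applications of $S_\alpha(\alpha u,\cdot)$ leave an error of at most $5^{-m}\|u-p\|\le5^{-m}(1+K)\|u-q\|$. $\square$

The lower bounds rest on a reduction to $2\times2$ matrices. Let $\mathcal F$ be admissible. Consider the maps $\iota^*\theta\iota:\mathbf R^2\to\mathbf R^2$, where $\theta\in\mathcal F$, $\theta(0)=0$, and $\iota$ is a linear isometry of $\mathbf R^2$ into the space of $\theta$. Let $\mathcal G$ be their closure under locally uniform convergence, and let $\mathcal M$ be the set of linear members of $\mathcal G$.

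**Lemma 2.4.** (i) *If $\delta(\mathcal F)>0$, there are $A\in\mathcal M$ and $d\ne0$ with $\langle Ad,d\rangle=0$ and $\|Ad\|\ge\delta(\mathcal F)\|d\|$.*

(ii) *If $\rho(\mathcal F)>0$, there is a skew-symmetric $A\in\mathcal M$ with $\|A\|\ge\rho(\mathcal F)$.*

*Proof.* Members of $\mathcal G$ are monotone and $L$-Lipschitz and vanish at $0$, so $\mathcal G$ is compact. By Definition 2.1(ii), it is stable under $g\mapsto\lambda^{-1}(g(a+\lambda\,\cdot)-g(a))$. Thus $Dg(a)\in\mathcal M$ whenever $g\in\mathcal G$ is differentiable at $a$.

The compact set $\mathcal M$ is convex. Indeed, if $\iota_j^*\theta_j\iota_j$ approximates $A_j$ for $j=1,2$, then $\theta_1\oplus\theta_2$ and the isometry $(\sqrt t\,\iota_1,\sqrt{1-t}\,\iota_2)$ give an approximation of $tA_1+(1-t)A_2$.

In both parts, take a sequence realizing the limit in Definition 2.1. Translate so that $z_m=0$ and $\psi_m(0)=0$, and add a zero summand so that the dimension is at least two.

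(i) Choose $\iota_m$ with range containing $x_m$ and $\psi_m(x_m)$. A subsequence yields $g\in\mathcal G$ and $d$ with $\|d\|\le1$, $\langle g(d),d\rangle=0$ and $\|g(d)\|=\delta(\mathcal F)$. In particular $d\ne0$. By the theorems of Rademacher and Fubini, there are $a_n\to0$ such that $g$ is differentiable almost everywhere on the segment from $a_n$ to $a_n+d$. The matrices $A_n=\int_0^1Dg(a_n+td)\,dt$ lie in $\mathcal M$ and satisfy $A_nd=g(a_n+d)-g(a_n)$. Any cluster point $A$ has $Ad=g(d)$.

(ii) Choose $\iota_m$ with range containing $x_m$ and $y_m$. A subsequence yields $g\in\mathcal G$ and $x,y$ in the unit ball with

$$\langle g(x),x\rangle=\langle g(y),y\rangle=\langle g(x)-g(y),x-y\rangle=0,\qquad|\langle g(x),y\rangle|=\rho(\mathcal F)>0.$$

These relations force $x$ and $y$ to be independent. They also show that the matrix defined by $Ax=g(x)$, $Ay=g(y)$ is skew-symmetric, with $\|A\|\ge\rho(\mathcal F)$. The map $g-A$ is continuous and monotone, so its zero set is convex. Hence $g=A$ on the triangle with vertices $0,x,y$, and $A=Dg(a)\in\mathcal M$ for any interior point $a$. $\square$

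## 3. Main results

Throughout this section, $\mathcal F$ is admissible, $\emptyset\ne\Gamma\subset(0,\infty)$ and $\psi,\phi\in\mathcal F$. The maximal monotone operators $\Phi$ and $\varphi$ are arbitrary. Consider the conditions

(C1) $\inf\Gamma=0$;

(C2) $\delta(\mathcal F)=0$;

(C3) $\Gamma$ has at least two elements and $\rho(\mathcal F)=0$.

We first build a substitute for the metric projection onto $C=(\Phi+\psi)^{-1}(0)$.

**Proposition 3.1.** *Let $\kappa=\gamma\delta(\mathcal F)$ for some $\gamma\in\Gamma$, or let $\kappa=0$ and assume one of* (C1)-(C3). *For every $\varepsilon>0$ there is a finite sequence of linear combinations and evaluations of the maps $T_\gamma$, $\gamma\in\Gamma$, which turns $u$ into a point $Pu$ such that, for all $q\in C$,*

$$\langle u-Pu,u-q\rangle\ge\|u-Pu\|^2-\kappa\|u-Pu\|\,\|u-q\|-\varepsilon\|u-q\|^2,\tag{3.1}$$

$$\|GPu\|\le\varepsilon\|u-q\|.\tag{3.2}$$

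*The sequence of operations depends only on $\mathcal F,\Gamma,\kappa$ and $\varepsilon$.*

*Proof.* Steps 1-3 use the exact maps $Q_{\gamma,\alpha}$. Put $r=\|u-q\|$. If $r=0$, all points constructed below equal $q$, so assume $r>0$.

*Step 1: $\kappa=\gamma\delta(\mathcal F)$.* Take $K=1+\gamma L$ and $Pu=p=Q_{\gamma,\alpha}u$. Then $\|F_\gamma p\|\le\alpha(1+K)r$, so (2.2) gives (3.2) for small $\alpha$. The vectors

$$w=(u-p)/r,\qquad s=(p-q)/r,\qquad g=\gamma(\psi(p)-\psi(q))/r$$

are bounded uniformly in the data and in $\alpha$. Inequality (3.1) says that $-\langle w,s\rangle\le\kappa\|w\|+\varepsilon$.

Suppose that it fails for a sequence of data with $\alpha\to0$. Embed each triple isometrically in $\mathbf R^3$ and pass to a convergent subsequence. By (2.3) and the definition of $\delta(\mathcal F)$, the limit satisfies

$$\|w+s\|=1,\qquad\langle w,s+g\rangle\ge0,\qquad\langle g,s\rangle=0,\qquad\|g\|\le\kappa\|s\|.$$

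Writing $|w\wedge s|$ for the area of the parallelogram spanned by $w$ and $s$, we obtain

$$-\langle w,s\rangle\le\langle w,g\rangle\le\kappa\|s\|\operatorname{dist}(w,\mathbf Rs)=\kappa|w\wedge s|=\kappa|w\wedge(w+s)|\le\kappa\|w\|.$$

This is a contradiction.

*Step 2: conditions* (C1) *and* (C2). Under (C2), Step 1 already has $\kappa=0$. Under (C1), choose $\gamma\in\Gamma$ with $\gamma L(2+\gamma L)\le\varepsilon/2$ and apply Step 1 with $\varepsilon/2$. Since $\|u-Pu\|\le(2+\gamma L)r$, the term containing $\gamma\delta(\mathcal F)$ is at most $\varepsilon r^2/2$.

*Step 3: condition* (C3). We cancel $\psi$ from (2.3) by Richardson extrapolation, carried out in small alternating steps as in incremental methods [15]. Take $\gamma_1<\gamma_2$ in $\Gamma$. Put $K=1+\gamma_2L$, $Q_i=Q_{\gamma_i,\alpha}$, $V_i=V_{\gamma_i}$ and

$$\lambda_1=\frac{\gamma_2}{\gamma_2-\gamma_1},\qquad\lambda_2=-\frac{\gamma_1}{\gamma_2-\gamma_1},\qquad c=K(\lambda_1-\lambda_2).$$

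Then $\lambda_1V_1+\lambda_2V_2=I$. Fix $0<\tau<1/(2c^2)$ and $N\ge1$. Starting from $y_0=Q_1u$, define for $0\le n<N$

$$z_n=Q_1\big(y_n+\tau\lambda_1(u-y_n)\big),\qquad y_{n+1}=Q_2\big(z_n+\tau\lambda_2(u-y_n)\big),\tag{3.3}$$

and set $Pu=\frac1N\sum_{n<N}y_n$.

The maps $Q_i$ are $K$-Lipschitz and fix $q$. Hence all their arguments and values above lie within $Mr$ of $q$, where $M$ is independent of $\alpha$ and of the data. The same independence holds for the constants in $O(\cdot)$ below. Let $Y$ consist of $q$ and all the points $y_n,z_n$. The equation defining $Q_i$, together with (2.2) and (2.1), gives

$$\|Gy\|+\|F_{\gamma_1}y\|=O(\alpha)r,\qquad[y,p]=O(\alpha)r^2\qquad(y,p\in Y).\tag{3.4}$$

Because $\rho(\mathcal F)=0$, it follows that

$$|\langle\psi(p)-\psi(q),y-p\rangle|\le\omega(\alpha)r^2\qquad(y,p\in Y),\tag{3.5}$$

where $\omega(\alpha)\to0$ as $\alpha\to0$, uniformly in the data.

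If $y,p\in Y$ and $p=Q_i(y+v)$, then (2.3) and (3.5) yield

$$\|p-q\|^2\le\|y-q\|^2-\|p-y\|^2+2\langle v,V_ip-V_iq\rangle+2\gamma_2\omega(\alpha)r^2.\tag{3.6}$$

Put $a=\|z_n-y_n\|$ and $b=\|y_{n+1}-z_n\|$. The identity $\lambda_1V_1+\lambda_2V_2=I$ shows that

$$\big\|\lambda_1(V_1z_n-V_1q)+\lambda_2(V_2y_{n+1}-V_2q)-(y_n-q)\big\|\le c(a+b).$$

Add (3.6) for the two steps in (3.3), and use

$$2\tau c\|u-y_n\|(a+b)\le a^2+b^2+2c^2\tau^2\|u-y_n\|^2,$$

$$2\langle u-y_n,y_n-q\rangle=r^2-\|u-y_n\|^2-\|y_n-q\|^2.$$

The result is

$$\|y_{n+1}-q\|^2\le\|y_n-q\|^2+\tau\Big(r^2-\|y_n-q\|^2-(1-2c^2\tau)\|u-y_n\|^2\Big)+4\gamma_2\omega(\alpha)r^2.$$

Sum over $n$. Since $\|y_0-q\|\le Kr$, convexity gives

$$(1-2c^2\tau)\big(\|Pu-q\|^2+\|u-Pu\|^2\big)\le\Big(1+\frac{K^2}{N\tau}+\frac{4\gamma_2\omega(\alpha)}\tau\Big)r^2.$$

Choose $\tau$ small, then $N$ large, and then $\alpha$ small. We obtain $\|Pu-q\|^2+\|u-Pu\|^2\le(1+2\varepsilon)r^2$, which is (3.1) with $\kappa=0$.

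Firm nonexpansiveness of $G$ and (3.4) also give

$$\frac1N\sum_{n<N}\|GPu-Gy_n\|^2\le\frac1N\sum_{n<N}\langle Gy_n,y_n-Pu\rangle=O(\alpha)r^2.$$

Hence (3.2) holds after decreasing $\alpha$.

*Step 4: finitely many evaluations.* Carry out the construction with $\varepsilon/2$, and replace each $Q_{\gamma,\alpha}$ with its $\eta$-approximation from Lemma 2.3. The construction has finitely many steps. Each is an affine combination or an application of a $K$-Lipschitz map fixing $q$. By induction, $Pu$ changes by $O(\eta)r$. Thus (3.1) and (3.2) hold for small $\eta$. $\square$

We now insert these maps into (1.3) and add the anchoring of Halpern [9].

**Algorithm 3.1.** Assume one of (C1)-(C3). Take $x_0\in H_1$, $\sigma\in(0,\|\Psi\|^{-2}]$ and $t_k=1/(k+2)$. Let $P_k$ and $P_k'$ be the maps of Proposition 3.1 for the first and the second inclusion, with $\kappa=0$ and $\varepsilon=t_k^2$. For $k=0,1,\dots$, perform the following steps.

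Step 1. Put $w_k=\Psi x_k-P_k'\Psi x_k$ and $u_k=x_k-\sigma\Psi^*w_k$.

Step 2. Put $v_k=P_ku_k$.

Step 3. Put $x_{k+1}=t_kx_0+(1-t_k)v_k$.

**Theorem 3.1.** *If one of* (C1)-(C3) *holds and $\Omega\ne\emptyset$, then Algorithm 3.1 converges strongly to the point of $\Omega$ nearest to $x_0$.*

*Proof.* The set $\Omega$ is closed and convex. Let $q$ be its nearest point to $x_0$, and put $a_k=\|x_k-q\|^2$. By (3.1) and $\sigma\|\Psi\|^2\le1$,

$$\|u_k-q\|^2\le(1+2t_k^2)a_k-\sigma\|w_k\|^2,$$

$$\|v_k-q\|^2\le(1+2t_k^2)\|u_k-q\|^2-\|u_k-v_k\|^2.$$

With $r_k=\sigma\|w_k\|^2+\|u_k-v_k\|^2$, it follows that $\|v_k-q\|^2\le(1+5t_k^2)a_k-r_k$. Thus $a_{k+1}\le\max\{a_0,(1+5t_k^2)a_k\}$, and all the sequences are bounded. Moreover,

$$a_{k+1}\le(1-t_k)a_k+t_kc_k,\qquad c_k=2\langle x_0-q,x_{k+1}-q\rangle+5t_ka_k-\frac{1-t_k}{t_k}r_k.$$

Suppose that $c_k\ge c>0$ along a subsequence. Then $r_k\to0$ along it, and we may assume that $x_k\rightharpoonup\bar x$. Consequently $v_k\rightharpoonup\bar x$, $x_{k+1}\rightharpoonup\bar x$ and $P_k'\Psi x_k\rightharpoonup\Psi\bar x$. Inequality (3.2) and the demiclosedness of $G$, applied to both inclusions, give $\bar x\in\Omega$. But then $c\le2\langle x_0-q,\bar x-q\rangle\le0$.

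So $\limsup c_k\le0$, and Lemma 2.1(iii) completes the proof. $\square$

We turn to necessity. The mechanism can already be seen in the plane.

**Example 3.1.** Let $\kappa=L\inf\Gamma>0$, $H_1=H_2=\mathbf C$ and $\Psi=I$. With $N$ denoting normal cones, put

$$C=\{s+it:\ s\ge0,\ t\le\kappa(s-1)\},\quad\psi(x)=-iLx,\quad\Phi=N_C-\psi,\quad\varphi=N_{\mathbf R},\quad\phi=0.$$

Then $\Omega=[1,\infty)$. We have $p=T_\gamma x$ exactly when $(1+i\gamma L)(x-p)\in N_C(p)$. The cone $N_C(-i\kappa)$ is generated by $-1$ and $-\kappa+i$. Hence, for every $\gamma\in\Gamma$,

$$T_\gamma(it)=i\min\{t,-\kappa\},\qquad B_\gamma(it)=0.$$

Schemes such as (1.3) and (1.4), started on the imaginary axis, therefore never leave it, whatever their coefficients.

A general method is free to leave an invariant subspace, and a general class need not contain an exact rotation. We handle both difficulties with a resisting oracle in the sense of [16]. Assume that $\gamma:=\inf\Gamma>0$, and fix one of the following cases.

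*Case 1:* $\Gamma=\{\gamma\}$ and $\delta(\mathcal F)>0$. Take $A$ and $d$ from Lemma 2.4(i).

*Case 2:* $\rho(\mathcal F)>0$. Take $A$ from Lemma 2.4(ii) and any $d\ne0$.

Put $\nu=\|Ad\|/\|d\|$. Then $\nu\ge\delta(\mathcal F)$ in Case 1 and $\nu\ge\rho(\mathcal F)$ in Case 2. Let $f$ be the unit vector in the direction of $d+\gamma Ad$. The angle between $d$ and $f$ has tangent $\gamma\nu$. After rescaling $d$, we can write $d=e+f/(\gamma\nu)$ with a unit vector $e\perp f$. Since $A$ is monotone and $\langle Ad,d\rangle=0$, we have $(A+A^*)d=0$. Thus

$$\langle e,d\rangle=1,\qquad\langle Ad,d\rangle=0,\qquad\langle Ad,e\rangle=-\frac1\gamma,\qquad\langle Ae,d\rangle=\frac1\gamma.\tag{3.7}$$

Let $X=\mathbf Re_0\oplus X_1\oplus X_2\oplus\cdots$, where $\|e_0\|=1$ and each $X_i$ is a copy of $\ell^2$ with a distinguished unit vector $e_i$. For $x\in X$ write $x^i=\langle x,e_i\rangle$. A *position* consists of:

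- a set $\mathcal I\subset\{1,2,\dots\}$ of *idle* indices;
- an operator $\psi=0\oplus\psi_1\oplus\psi_2\oplus\cdots$ with $\psi_i\in\mathcal F$, $\psi_i(0)=0$, and $\psi_i=0$ for $i\in\mathcal I$;
- a point $q$ orthogonal to $X_i$ for every $i\in\mathcal I$;
- finitely many records $(y_j,\gamma_j,p_j)\in X\times\Gamma\times X$, $1\le j\le n$.

A record promises that $T_{\gamma_j}y_j=p_j$, and $q$ is the intended solution. Accordingly, put

$$(p_0,b_0)=(q,-\psi(q)),\qquad b_j=\gamma_j^{-1}(y_j-p_j)-\psi(y_j)\quad(j\ge1),$$

and $m_{jl}=\langle b_j-b_l,p_j-p_l\rangle$. The position is *safe* if, for all $j,l\ge1$ and $i\in\mathcal I$:

(S1) $m_{j0}>0$, and $m_{jl}>0$ whenever $p_j\ne p_l$;

(S2) $p_j^i=0$ in Case 1, and $p_j^i<0<b_j^i$ in Case 2.

The initial position has all indices idle, $\psi=0$, $q=0$ and no records. It is safe.

**Lemma 3.1.** *From a safe position, each of the following moves can be made so that the new position is safe.*

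(i) *Given $(y,\gamma')\in X\times\Gamma$, move $q$ by an arbitrarily small multiple of $e_0$ and add a record $(y,\gamma',p)$.*

(ii) *Given $i\in\mathcal I$ and $a>0$, remove $i$ from $\mathcal I$, redefine $\psi_i$, and replace $q$ with $q+a(e_i+f_i/(\gamma\nu))$, where $f_i\in X_i$ is a unit vector orthogonal to $e_i$. All records are kept.*

*Proof.* (i) The finitely many strict inequalities in (S1) survive a small displacement of $q$. We can therefore arrange that $q^0\ne y^0$.

Put $v=y-\gamma'\psi(y)$ and $b(p)=(v-p)/\gamma'$. For a probability vector $\lambda$ on $\{0,\dots,n\}$, write

$$\bar p=\sum\lambda_jp_j,\qquad\bar b=\sum\lambda_jb_j,\qquad r=v-\bar p-\gamma'\bar b.$$

Let $Z$ be the closed span of $\{e_i:i\in\mathcal I\}$ in Case 1, and let $Z=\{0\}$ in Case 2.

Suppose first that $r\in Z$ for some $\lambda$ supported on indices $j\ge1$ with a common value of $p_j$. Answer $p=\bar p$. Then $b(p)=\bar b+r/\gamma'$, and $r$ is orthogonal to every $p_l$. So (S1) and (S2) for the new record follow by averaging.

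Suppose that no such $\lambda$ exists. We use a strict version of the usual minimax proof of monotone extension. Let $M$ be the convex set of all $p$ such that, for every $i\in\mathcal I$, we have $p^i=0$ in Case 1, or $p^i\le0\le b(p)^i$ in Case 2. The functions $g_j(p)=\langle b(p)-b_j,p-p_j\rangle$ are concave, and

$$\sum_j\lambda_jg_j(\bar p+\xi)=\frac1{\gamma'}\langle r-\xi,\xi\rangle+\frac12\sum_{j,l}\lambda_j\lambda_lm_{jl}.\tag{3.8}$$

Given $\lambda$, let $\xi$ agree with $r/2$ on the orthogonal complement of $\{e_i:i\in\mathcal I\}$. For $i\in\mathcal I$ put

$$\xi^i=0\ \text{ in Case 1},\qquad\xi^i=\min\{r^i/2,\ -\bar p^i,\ r^i+\gamma'\bar b^i\}\ \text{ in Case 2}.$$

In Case 2 we have $\bar p^i\le0\le\bar b^i$. Hence, in both cases, $\xi^i$ lies between $0$ and $r^i$, and $\bar p+\xi\in M$. Both terms on the right of (3.8) are nonnegative.

If the second term vanishes, (S1) leaves two possibilities.

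- The vector $\lambda$ is concentrated at $0$. Then $r^0=y^0-q^0\ne0$, so the first term is positive.
- It is supported on indices $j\ge1$ with a common $p_j$. Then $r\notin Z$. In Case 2 we also have $\bar p^i<0<\bar b^i$, so $\xi^i$ lies strictly between $0$ and $r^i$ whenever $r^i\ne0$. Again the first term is positive.

Thus every convex combination of the $g_j$ is positive somewhere on $M$. Lemma 2.1(ii) gives $p\in M$ with $g_j(p)>0$ for all $j$. In Case 2, subtract from $p$ a small positive multiple of $\sum_{i\in\mathcal I}2^{-i}e_i$. This makes the signs in (S2) strict and preserves (S1).

(ii) Let $Y\subset X_i$ be the subspace of vectors orthogonal to $e_i$ and to all $y_j,p_j$. It is infinite-dimensional. Pick a unit vector $f_i\in Y$ and identify $e,f\in\mathbf R^2$ with $e_i,f_i$.

Since $A\in\mathcal M$, adding zero summands and applying isometries gives operators $\theta_m\in\mathcal F$ on $\mathbf Re\oplus Y$, with $\theta_m(0)=0$, whose compressions to this plane converge to $A$. Replace $\psi_i$ with $\theta_m\oplus0$ and $q$ with $q+ad$.

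Before this change, the components of $y_j,p_j,b_j$ in $\mathbf Re\oplus Y$ had the form $s_je,\pi_je,\beta_je$, where $s_j=\pi_j+\gamma_j\beta_j$. As $m\to\infty$, the change in $m_{jl}$, for $j,l\ge1$, tends to

$$-(s_j-s_l)(\pi_j-\pi_l)\langle Ae,e\rangle.\tag{3.9}$$

By (3.7), the change in $m_{j0}$ tends to

$$\langle\beta_je-s_jAe+aAd,\ \pi_je-ad\rangle-\beta_j\pi_j=a\beta_j\Big(\frac{\gamma_j}\gamma-1\Big)-s_j\pi_j\langle Ae,e\rangle.\tag{3.10}$$

In Case 1, $\pi_j=0$ and $\gamma_j=\gamma$. In Case 2, $\langle Ae,e\rangle=0$, $\beta_j>0$ and $\gamma_j\ge\gamma$. In both cases (3.9) vanishes and (3.10) is nonnegative. So (S1) holds for large $m$. Condition (S2) is unaffected for the remaining idle indices. $\square$

We call move (ii) the *activation* of $i$ with size $a$.

**Lemma 3.2.** *Make a finite or infinite sequence of these moves from the initial position, with summable displacements of $q$. Let $q$ denote the limit point, and let $\mathcal I_\infty$ be the set of indices never activated. Then there are $\psi\in\mathcal F$ and a maximal monotone $\Phi$ on $X$ such that:*

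(i) *$T_{\gamma_j}y_j=p_j$ for every record;*

(ii) *$0\in(\Phi+\psi)(q)$;*

(iii) *$x^i\le0$ for all $x\in\operatorname{dom}\Phi$ and $i\in\mathcal I_\infty$.*

*Proof.* Each $\psi_i$ changes at most once. The direct sum $\psi$ of their final values belongs to $\mathcal F$. It is the pointwise limit of the successive operators, all of which are $L$-Lipschitz. Passing to the limit in (S1), we find that the pairs $(p_j,b_j)$, $j\ge0$, computed with the final $\psi$ and $q$, form a monotone set. Their first components lie in $\{x:x^i\le0\text{ for all }i\in\mathcal I_\infty\}$. Extend this set to $\Phi$ by Lemma 2.1(i). The relations $b_j\in\Phi(p_j)$ are exactly (i) and (ii). $\square$

The next proof forces a method to oscillate, a device familiar from the theory of the solvability complexity index [4].

**Theorem 3.2.** *Suppose that none of* (C1)-(C3) *holds. Let $H_1=H_2=\ell^2$, $\Psi=I$ and $\phi=0$. There is a fixed closed convex set $D$ with the following property. For every $\Gamma$-method and every $x_0$, there are $\psi\in\mathcal F$ and a maximal monotone $\Phi$ such that* (1.1) *with $\varphi=N_D$ is consistent, but the approximations of the method do not converge weakly to a point of $\Omega$.*

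*Proof.* The hypothesis places us in Case 1 or Case 2. Identify $\ell^2$ with $\mathbf R\oplus X$. Let $D$ consist of all $(s,x)$ with $0\le s\le1$ and

$$x^i\ge2^{-i}s\quad(i\ge2\text{ even}),\qquad x^i\ge2^{-i}(1-s)\quad(i\text{ odd}).$$

Both operators of the first inclusion will be zero on the factor $\mathbf R$, so its forward-backward maps leave $s$ unchanged.

Answer queries about the second inclusion with the metric projection onto $D$. Answer the $X$-part of a query about the first inclusion by Lemma 3.1(i), moving $q$ by at most $2^{-k}$ in round $k$. Let $s_k$ be the $\mathbf R$-component of the approximation named in that round.

Keep a mode, initially "even". Switch from even to odd when $s_k\ge2/3$, and from odd to even when $s_k\le1/3$. After every round, activate the least idle index $i$ whose parity is the current mode, with size $2^{-i}$.

Lemma 3.2 provides one problem for which all these answers are correct. Since the method is deterministic, its run on that problem is the run just described. Moreover, $q^i=2^{-i}$ for activated indices and $q^i=0$ for $i\in\mathcal I_\infty$. All indices of at least one parity are activated. Hence $(1,q)$ or $(0,q)$ belongs to $\Omega$.

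There are three possibilities.

- The mode changes infinitely often. Then $(s_k)$ does not converge.
- The mode is eventually even. Then $s_k<2/3$ for large $k$, and some odd $i$ is never activated. Every $(s,x)\in\Omega$ satisfies $0\ge x^i\ge2^{-i}(1-s)$, so $s=1$.
- The mode is eventually odd. In the same way, $s_k>1/3$ for large $k$, whereas $s=0$ on $\Omega$.

In each case, weak convergence to a point of $\Omega$ is impossible. $\square$

Theorems 3.1 and 3.2 combine into the classification announced in the introduction.

**Corollary 3.1.** *For an admissible class $\mathcal F$ and a nonempty set $\Gamma\subset(0,\infty)$, the following are equivalent.*

(i) *One of* (C1)-(C3) *holds.*

(ii) *Some $\Gamma$-method converges strongly to the solution nearest to $x_0$ on every consistent problem* (1.1) *with $\psi,\phi\in\mathcal F$.*

(iii) *Some $\Gamma$-method converges weakly to a solution on every consistent problem with $H_1=H_2=\ell^2$, $\Psi=I$, $\psi\in\mathcal F$ and $\phi=0$.*

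Finally, we measure the obstruction. Suppose that $\Gamma$ has a least element $\gamma$. For $(x,y)\in H_1\times H_2$ put

$$\operatorname{err}(x,y)=\|x-T_\gamma x\|+\|y-B_\gamma y\|+\|\Psi x-y\|.$$

This vanishes exactly when $x\in\Omega$ and $y=\Psi x$. Consider $\Gamma$-methods that also know $R>0$ and return a pair $(x,y)$ after at most $N$ evaluations. Let $\mathcal E_N$ be the infimum of their worst-case errors over all data with

$$H_1=H_2=\ell^2,\qquad\psi,\phi\in\mathcal F,\qquad\|\Psi\|\le1,\qquad\operatorname{dist}(x_0,\Omega)\le R.$$

The sequence $(\mathcal E_N)$ is nonincreasing. Denote its limit by $\mathcal E$.

**Theorem 3.3.** *If $\gamma=\min\Gamma$, then*

$$2\gamma\rho(\mathcal F)R\le\mathcal E\le2\gamma\delta(\mathcal F)R.$$

*If $\Gamma=\{\gamma\}$, then $\mathcal E=2\gamma\delta(\mathcal F)R$. Under* (C3), *$\mathcal E=0$. In particular, $\mathcal E=0$ exactly when the equivalent conditions of Corollary 3.1 hold.*

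*Proof.* For the upper bounds, take $\kappa=\gamma\delta(\mathcal F)$, or $\kappa=0$ under (C3). Let $P,P'$ be the maps of Proposition 3.1 for the two inclusions, with tolerance $\varepsilon^2$. Fix $q\in\Omega$ with $\|x_0-q\|\le R$ and start at $x=x_0$.

At a point $x$ with $\|x-q\|\le R$, compute $w=x-Px$ and $w'=\Psi x-P'\Psi x$. If $\|w\|\ge(\kappa+2\varepsilon)R$, put $h=w/\|w\|$. Otherwise, if $\|w'\|\ge(\kappa+2\varepsilon)R$, put $h=\Psi^*w'/\|w'\|$. In either event $\|h\|\le1$, and (3.1) gives $\langle h,x-q\rangle\ge\varepsilon R$. Replace $x$ with $x-\varepsilon Rh$. This decreases $\|x-q\|^2$ by at least $\varepsilon^2R^2$.

After at most $\varepsilon^{-2}$ replacements, both $\|w\|$ and $\|w'\|$ are below $(\kappa+2\varepsilon)R$. Return $(Px,P'\Psi x)$. Since $\Psi Px-P'\Psi x=w'-\Psi w$, inequalities (2.2) and (3.2) bound the error by

$$2(\kappa+2\varepsilon)R+2(1+\gamma L+\gamma)\varepsilon^2R.$$

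The number of evaluations is bounded independently of the problem. Letting $\varepsilon\to0$ gives $\mathcal E\le2\kappa R$.

For the lower bounds, it suffices to prove $\mathcal E_N\ge2\gamma\nu R$ in Cases 1 and 2. Fix $0<R'<R$, and take $H_1=H_2=X$, $\Psi=I$, $a=\gamma\nu R'$ and $x_0=ae_1$. Let $Ux=x-2x^1e_1$, so that $\mathcal Rx=Ux+2ae_1$ is the reflection in the hyperplane $\{x^1=a\}$. The second inclusion will be the mirror image of the first:

$$\varphi=U\circ\Phi\circ\mathcal R,\qquad\phi=U\circ\psi\circ\mathcal R.$$

Then $\phi\in\mathcal F$ and $B_{\gamma'}=\mathcal RT_{\gamma'}\mathcal R$. Every query is thus a query about the first inclusion, and we answer it by Lemma 3.1(i).

When the method returns $(x,y)$, answer the further queries $(x,\gamma)$ and $(\mathcal Ry,\gamma)$. Keep the total displacement of $q$ in all these moves below $R-R'$. Then activate the index $1$ with size $a$ and apply Lemma 3.2.

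The final point is $q=te_0+ae_1+R'f_1$ with $|t|\le R-R'$. Thus $\mathcal Rq=q$, $q\in\Omega$ and $\|q-x_0\|\le R$. By (S2), $(T_\gamma x)^1\le0$ and $(B_\gamma y)^1\ge2a$. Therefore

$$\operatorname{err}(x,y)\ge\|T_\gamma x-B_\gamma y\|\ge2\gamma\nu R'.$$

Letting $R'\uparrow R$ finishes the proof. $\square$

**Corollary 3.2.** (i) *For the class of all monotone $L$-Lipschitz operators, and for that of all paramonotone ones, a $\Gamma$-method converging weakly to a solution on all consistent problems exists if and only if $\inf\Gamma=0$. If $\gamma=\min\Gamma$, then $\mathcal E=2\gamma LR$.*

(ii) *For the classes of Example 2.1*(b), *any one fixed step size, however large, suffices for a strongly convergent $\Gamma$-method.*

(iii) *For the Lagrangian class of Example 2.1*(c), *no $\Gamma$-method with one step size converges weakly to a solution on all consistent problems. With any two distinct step sizes, Algorithm 3.1 converges strongly on all of them.*

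*Proof.* Combine Example 2.1 with Theorem 3.1, Corollary 3.1 and Theorem 3.3. $\square$

## 4. Conclusions

For admissible classes of monotone Lipschitz operators, we have found the exact conditions under which forward-backward maps suffice to solve (1.1) deterministically. With one step size, inverse strong monotonicity can be weakened precisely to $\delta=0$. With two or more step sizes bounded away from zero, it can be weakened precisely to $\rho=0$. For all monotone Lipschitz operators in $\ell^2$, a method must either use arbitrarily small steps or obtain further information, as Zhu and Yao do through Tseng's correction.

The procedures of Proposition 3.1 are designed to establish solvability, and we make no claim that their cost is optimal. Theorems 3.2 and 3.3 concern deterministic methods in infinite dimension. They do not settle the randomized case or the number of evaluations needed in a fixed finite dimension.
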